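\documentclass[a4paper,10pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}

\title{On the recovery of Gaussian signals\\ from their quantized values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that a Gaussian vector in $\R^k$ can be recovered, to any prescribed mean square accuracy, from the signs of $O(k)$ linear measurements in \emph{arbitrary} directions, provided that the angles between the directions are bounded away from zero. As an application, we show that an ergodic stationary Gaussian sequence is almost surely determined by its signs, or by its rounded values, if and only if its spectral measure is singular.
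\end{abstract}

\section{Description of the problem}

A quantizer reports only the cell into which a measured value falls. Many such reports, taken together, may still carry precise information. R\'asonyi \cite{r} showed that, under suitable conditions, the law of the integer part of a random variable determines its shift and scale. He deduced that the parameters of a Gaussian autoregression are consistently estimated by maximum likelihood from rounded data. Here we ask when one can recover not just the parameters but the random variables themselves, including all the digits that the quantizer has discarded.

We state the problem for the coarsest quantizer, which keeps only the sign.

\begin{question}\label{q1}
Let $x$ be standard Gaussian in $\R^k$. For which unit vectors $a_1,\dots,a_n$ do the signs of the variables $\langle a_i,x\rangle$ determine these variables up to a small mean square error?
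\end{question}

\begin{question}\label{q2}
Which stationary Gaussian sequences $(X_t)_{t\in\Z}$ are almost surely a function of $(\operatorname{sign}X_t)_{t\in\Z}$?
\end{question}

Question \ref{q1} belongs to the theory of quantized frame expansions \cite{gvt} and of one-bit sensing. The guarantees known to us in which $n$ is proportional to $k$ concern randomly drawn $a_i$, sometimes with random thresholds, see \cite{jlbb,pv,alpv,dm}. They come with explicit rates and often hold uniformly in $x$, but they do not apply to a design that is simply given.

For Question \ref{q2} it is necessary that the spectral measure $\sigma$ be singular, since otherwise $X$ has infinite entropy \cite{dlr}. Sufficiency was within reach for special singular measures. The sign process is a multiple of $X$ plus an uncorrelated distortion \cite{bus} whose spectral measure is a mixture of higher convolution powers of $\sigma$. So a linear filter recovers $X$ if $\sigma$ is singular to those powers. Also, \cite{lpt} describes all factors of those Gaussian systems whose ergodic self-joinings are Gaussian. In general, however, the distortion occupies the same frequencies as the signal and no linear filter removes it. An example is $\sigma=\sum_{j\geq 1}2^{-j}\kappa^{*j}$, where $\kappa$ is a continuous symmetric probability all of whose convolution powers are singular.

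In Section \ref{vec} we show that \emph{every} design with angles bounded away from zero works as soon as $n/k$ is large (Corollary \ref{frame}). This comes from Theorem \ref{main}, a dimension-free inequality for general Gaussian vectors and general, possibly noisy, quantizers. In Section \ref{stat} we use it to answer Question \ref{q2} for all sequences whose spectral measure is not purely atomic, and for random fields as well. No mixing condition is needed: the linear functionals of $X$ that survive quantization are exactly those of its singular component (Theorem \ref{main2}).

\section{Recovery of Gaussian vectors}\label{vec}

Let $X=(X_1,\dots,X_n)$ be a possibly degenerate Gaussian vector with $\Var X_i=1$ for all $i$. We observe $Y=(Y_1,\dots,Y_n)$ and estimate $X$ by $\widehat X:=E[X|Y]$. Two conditions are imposed.

\begin{assumption}\label{quant}
The $Y_i$ take values in $[0,1]$, are conditionally independent given $X$, and $E[Y_i|X]=q(X_i)$, where $q:\R\to[0,1]$ is nondecreasing and not constant.
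\end{assumption}

\begin{assumption}\label{sep}
There are constants $M$, $N$ and $\rho<1$ such that, for each $i$, $|EX_i|\leq M$ and at most $N$ indices $j$ satisfy $\Cov(X_i,X_j)>\rho$.
\end{assumption}

\begin{remark}{\rm After relabelling the outputs, Assumption \ref{quant} covers signs, rounding and every other monotone quantizer. It also allows i.i.d.\ noise to be added before quantization, or the signs to be flipped independently with a fixed probability below $1/2$. Assumption \ref{sep} rules out taking almost the same measurement many times. Some such condition is necessary: repeating each of $k$ independent variables any number of times reveals nothing beyond $k$ signs.}
\end{remark}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of $L^2(P)$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. Inequalities between symmetric matrices refer to the semidefinite order, and $\circ$ is the entrywise product. By Schur's theorem,
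\begin{equation}\label{schur}
0\leq\Gamma\circ B\leq \|\Gamma\|\,(\max_i B_{ii})\,\Id\qquad\mbox{whenever }\Gamma,B\geq 0.
\end{equation}
The noise $\xi_i:=Y_i-q(X_i)$ satisfies $E\xi\xi^{\top}\leq\Id$.

Let $H$ be the linear span of the $X_i-EX_i$ in $L^2(P)$. Let $\tilde X$ be a copy of $X$ which has the same conditional law given $Y$ and is conditionally independent of $X$. For any function $\zeta$ of $(X,Y)$ we denote by $\tilde\zeta$ the same function of $(\tilde X,Y)$. Then
$$
\err(\zeta):=E(\zeta-E[\zeta|Y])^2=\tfrac12E(\zeta-\tilde\zeta)^2\leq\Var\zeta .
$$
Let $\varphi_w$ be the $N(0,w)$ density and put $g_w:=q*\varphi_w$, $g_0:=q$. From $g_w'(x)=\int\varphi_w(x-y)\,dq(y)$ we get, for all $w>0$, $0<v\leq 1$ and $b>0$,
\begin{equation}\label{g}
0<g_w'\leq w^{-1/2},\qquad |g_w''|\leq w^{-1},\qquad \min_{v\leq w\leq1,\ |x|\leq b}g_w'(x)>0 .
\end{equation}

The first lemma says that a direction correlated with many measurements is correlated with something that can be estimated accurately.

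\begin{lemma}\label{ramsey}
Let Assumptions \ref{quant} and \ref{sep} hold. For all $\delta,\eta>0$ there is $N_1=N_1(\delta,\eta,q,M,N,\rho)$ with the following property. If $\psi\in H$ and $|\Cov(\psi,X_j)|>\delta$ for at least $N_1$ indices $j$, then some $\zeta\in H$ satisfies $|E\psi\zeta|>\delta$ and $\err(\zeta)\leq\eta$.
\end{lemma}
\begin{proof}
Otherwise there is a sequence of counterexamples in which the number of such indices tends to infinity. All limits below are taken along this sequence. Changing the sign of $\psi$, we may keep only indices with $\Cov(\psi,X_j)>\delta$. Colour indices by the approximate value of $EX_j$, and pairs by the approximate value of $\Cov(X_j,X_l)$. By the pigeonhole principle and Ramsey's theorem, after passing to a subsequence we find sets $B$ of these indices with $|B|\to\infty$ such that
$$
EX_j\to\mu,\qquad \Cov(X_j,X_l)\to r,\qquad\mbox{uniformly in }j\neq l\in B.
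$$
Assumption \ref{sep} gives $r\leq\rho<1$. Put $\zeta:=|B|^{-1}\sum_{j\in B}(X_j-EX_j)$, so that $E\psi\zeta>\delta$. Both $\Var\zeta$ and $\Cov(X_j,\zeta)$ tend to $r$. Hence $(X_j,X_l,\zeta)$ converges in law, uniformly in $j\neq l\in B$, to
$$
(\mu+\sqrt r\,\gamma_0+\sqrt{1-r}\,\gamma_1,\ \mu+\sqrt r\,\gamma_0+\sqrt{1-r}\,\gamma_2,\ \sqrt r\,\gamma_0)
$$
with independent standard Gaussian $\gamma_0,\gamma_1,\gamma_2$. Set $G:=g_{1-r}(\mu+\zeta)$. As $q$ is bounded and has countably many discontinuities,
$$
E(Y_j-G)(Y_l-G)=E(q(X_j)-G)(q(X_l)-G)\to0
$$
uniformly in $j\neq l\in B$. Thus $\|G-|B|^{-1}\sum_{j\in B}Y_j\|_2\to0$, and so $\|G-\tilde G\|_2\to0$. By \eqref{g}, $\zeta-\tilde\zeta\to0$ in probability. Fourth moments are bounded, hence $\err(\zeta)\to0$, a contradiction.
\end{proof}

We also need the Gaussian Poincar\'e inequalities of order one and two, in matrix form.

\begin{lemma}\label{poin}
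Let $X=S+U$ with $S,U$ independent Gaussian vectors, $U$ centred with covariance $\Gamma$. Let $f$ be smooth, with $f,f',f''$ of polynomial growth. Define
$$
F_i:=f(X_i)-E[f(X_i)|S],\qquad R_i:=F_i-E[f'(X_i)|S]\,U_i,
$$
and let $B^{(m)}$ be the matrix with entries $Ef^{(m)}(X_i)f^{(m)}(X_l)$, $m=1,2$. Then
$$
EFF^{\top}\leq\Gamma\circ B^{(1)},\qquad ERR^{\top}\leq\Gamma\circ\Gamma\circ B^{(2)}.
$$
\end{lemma}
\begin{proof}
Fix $y\in\R^n$, condition on $S$, and regard $h:=\sum_iy_if(S_i+U_i)$ as a function of a standard Gaussian vector $\gamma$ with $U=\Gamma^{1/2}\gamma$. Let $h_m$ be its Hermite component of degree $m$. Then $\langle y,F\rangle=\sum_{m\geq1}h_m$ and $\langle y,R\rangle=\sum_{m\geq2}h_m$, while
$$
E|\nabla h|^2=\sum_m m\,Eh_m^2,\qquad E\|\nabla^2h\|_F^2=\sum_m m(m-1)Eh_m^2 .
$$
Averaged over $S$, the left-hand sides are the values at $y$ of the quadratic forms $\Gamma\circ B^{(1)}$ and $\Gamma\circ\Gamma\circ B^{(2)}$.
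\end{proof}

Our central result states that the estimation error has essentially no large principal components, whatever the covariance of $X$ may be.

\begin{theorem}\label{main}
Let Assumptions \ref{quant} and \ref{sep} hold. For every $\varepsilon>0$ there is a constant $A=A(\varepsilon,q,M,N,\rho)$ such that, for every matrix $T$ with $n$ columns and $\|T\|\leq1$,
$$
E|T(X-\widehat X)|^2\leq\varepsilon n+A\|T\|_F^2 .
$$
\end{theorem}

The proof sorts principal components by size. The weaker ones spread over so many dimensions that they act on the stronger ones like an independent dither, which replaces $q$ by a strictly increasing function. Monotonicity is then used as in the uniqueness argument for companded band-limited signals, see \cite{lm}. The idea of sorting into levels was suggested by Taylor's structure theory of convolution algebras \cite{taylor}, though none of its results is used. The comparison of two conditionally independent copies is a standard device from the theory of joinings \cite{glasner}.

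\begin{proof}
We may assume $\varepsilon<1$. Put $v:=\varepsilon/12$ and take an integer $J\geq2$. Constants $C$ depend only on $v,q,M$. The symbol $o(1)$ denotes a quantity bounded by a function of $J,v,q,M$ which tends to $0$ as $J\to\infty$. Choose, in this order:
\begin{itemize}
\item $f:=g_\theta$, with $\theta=\theta(J,q,M)>0$ so small that $\|(q-f)(X_i)\|_2\leq J^{-1/2}$ for all $i$, and a bound $K\geq1$ for $|f'|$ and $|f''|$;
\item $L:=J^3K^2$ and $\delta:=K^{-2}L^{-J}J^{-6}$;
\item $N_1$ from Lemma \ref{ramsey}, for this $\delta$ and for $\eta:=\delta^2/J$;
\item an integer $j_0\geq J$ with $K^2N_1^{1/2}L^{-(j_0-J)/2}\leq J^{-6}$.
\end{itemize}

\emph{Step 1: removing the accurately known directions.}
Diagonalize the quadratic form $\err$ on $H$, and let $H_1$ be spanned by the eigenvectors with eigenvalue above $1/J$. Let $V_i$ be the orthogonal projection of $X_i-EX_i$ on $H_1$ and put $W_i:=X_i-V_i$. The vectors $V$ and $W$ are independent, and $\err(W_i)\leq1/J$. Let $\Sigma$ be the covariance matrix of $V$. Then
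\begin{equation}\label{rows}
\mbox{each row of $\Sigma$ has at most $N_1$ entries of modulus above $\delta$.}
\end{equation}
Indeed, $\Sigma_{ij}=\Cov(V_i,X_j)$. If \eqref{rows} failed for row $i$, Lemma \ref{ramsey} would give $\zeta\in H$ with $|EV_i\zeta|>\delta$ and $\err(\zeta)\leq\delta^2/J$. But the projection of such a $\zeta$ on $H_1$ has norm above $\delta$, so $\err(\zeta)>\delta^2/J$.

\emph{Step 2: levels.}
For $j\in\Z$ let $Q_j$ be the spectral projection of $\Sigma$ for the interval $(L^j,L^{j+1}]$. Put
$$
V^j:=Q_jV,\qquad D^j:=V^j-\tilde V^j,\qquad s_i^j:=\Var V_i^j,\qquad m_j:=\sum_is_i^j .
$$
The $V^j$ are independent and sum to $V$. Moreover $\sum_js_i^j\leq1$, $\sum_jm_j\leq n$, $E|D^j|^2\leq2m_j$ and $\operatorname{rank}Q_j\leq m_jL^{-j}$. A superscript such as ${<}\beta$ or $[\alpha,\beta)$ denotes the sum over that range of $j$. By the Cauchy--Schwarz inequality, for any random vector $F$,
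\begin{equation}\label{leak}
EFF^{\top}\leq\kappa\,\Id\quad\Longrightarrow\quad
|E\langle F,D^j\rangle|=|E\langle Q_jF,D^j\rangle|\leq m_j(2\kappa L^{-j})^{1/2}.
\end{equation}

Call $i$ \emph{active} if $\sum_{j\geq j_0}s_i^j>v$. For such $i$ let $j(i)$ be the least integer with $\sum_{j=j_0}^{j(i)}s_i^j>v$. By the pigeonhole principle there are integers
$$
j(i)-J\leq\alpha_i<j(i)<\beta_i\leq j(i)+J\qquad\mbox{with}\quad s_i^{\alpha_i},\ s_i^{\beta_i}\leq1/J .
$$
Note that $\alpha_i\geq j_0-J\geq0$. Decompose
$$
X_i=S_i+Z_i+V_i^{<\alpha_i},\qquad S_i:=W_i+V_i^{\geq\beta_i},\qquad Z_i:=V_i^{[\alpha_i,\beta_i)}.
$$
The variance $w_i$ of $V_i^{<\beta_i}$ lies in $(v,1]$. Put $G_i:=g_{w_i}(S_i)$ and $a_i:=g_{w_i}'(S_i)$.

Divide the active indices into groups according to the value $(\alpha,\beta)$ of $(\alpha_i,\beta_i)$. Since $\beta-\alpha\leq2J$, at most $2J$ groups share a given $\alpha$ or a given $\beta$, and at most $4J^2$ groups have $\alpha<j<\beta$ for a given $j$. In Steps 3 and 4 an unrestricted sum over $i$ runs over the active indices.

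\emph{Step 3: the $S_i$ are recovered.}
Fix a group $I$ with indices $(\alpha,\beta)$. Apply Lemma \ref{poin} to $S=W+V^{\geq\beta}$ and $U=V^{<\beta}$, whose covariance $\Gamma$ satisfies $\Gamma\leq\Sigma$ and $\|\Gamma\|\leq L^\beta$. For $i\in I$ we have $G_i=E[q(X_i)|S]$, so
$$
Y_i=G_i+(F_i+\xi_i)+e_i,\qquad\|e_i\|_2\leq J^{-1/2},
$$
where $e_i$ is $(q-f)(X_i)$ minus its conditional mean given $S$. By Lemma \ref{poin} and \eqref{schur}, the vector $(F_i+\xi_i)1_I(i)$ satisfies the hypothesis of \eqref{leak} with $\kappa=4K^2L^\beta$.

The same decomposition of the same $Y_i$ holds with tildes on the right-hand side. Subtract the two, multiply by $D_i^{>\beta}$, and sum over $I$. This gives
$$
\Big|\sum_{i\in I}E(G_i-\tilde G_i)D_i^{>\beta}\Big|\leq CK\sum_{j>\beta}m_jL^{(\beta-j)/2}+C|I|J^{-1/2}.
$$
The sum of the right-hand sides over all groups is at most $C(JKL^{-1/2}+J^{-1/2})n\leq CJ^{-1/2}n$. Further, $|G_i-\tilde G_i|\leq1$, and
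$$
S_i-\tilde S_i-D_i^{>\beta_i}=W_i-\tilde W_i+D_i^{\beta_i}
$$
has norm at most $CJ^{-1/2}$. Therefore
$$
\sum_iE(G_i-\tilde G_i)(S_i-\tilde S_i)\leq CJ^{-1/2}n .
$$
The products here are nonnegative. By \eqref{g} they are at least $c(b)(S_i-\tilde S_i)^2$ when $|S_i|,|\tilde S_i|\leq b$, with $c(b)>0$ depending only on $b,v,q$. The complementary event contributes at most $C/b$ to $E(S_i-\tilde S_i)^2$, because $ES_i^4\leq C$. Letting $b$ grow slowly with $J$, we obtain
\begin{equation}\label{top}
\sum_iE(S_i-\tilde S_i)^2=o(1)\,n .
\end{equation}

\emph{Step 4: the $Z_i$ are recovered.}
Keep $I,S,U,\Gamma$ as in Step 3 and expand one order further. Given $S$, the Hermite component of degree one of $q(X_i)$ is $a_iU_i$. Hence, for $i\in I$,
\begin{equation}\label{second}
Y_i=G_i+a_iZ_i+(a_iV_i^{<\alpha}+\xi_i)+R_i+e_i^*,\qquad\|e_i^*\|_2\leq J^{-1/2},
\end{equation}
where $e_i^*$ is the part of $(q-f)(X_i)$ of degree at least two in $U$. We pair the last three terms with $D^{(\alpha,\beta)}=\sum_{\alpha<j<\beta}D^j$ on $I$, and sum over the groups.

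The terms $e_i^*$ contribute at most $CJ^{-1/2}n$. Next, $V^{<\alpha}$ is independent of $S$ and $a_i^2\leq1/v$. By \eqref{schur}, the bracketed term in \eqref{second}, restricted to $I$, satisfies the hypothesis of \eqref{leak} with $\kappa=4L^\alpha/v$. Its total contribution is at most $CJL^{-1/2}n\leq CJ^{-1/2}n$.

For $R$, let $Q:=\sum_{\alpha<j<\beta}Q_j$ and $m:=\sum_{\alpha<j<\beta}m_j$, and let $B$ be $B^{(2)}$ with the entries outside $I\times I$ set to zero. We have
$$
\|Q\|_F^2\leq mL^{-\alpha},\qquad\sum_{i\in I}\sum_l\Gamma_{il}^2\leq L^\beta|I|,\qquad|\Gamma_{il}|,|\Sigma_{il}|\leq1 .
$$
Also $\Gamma\circ\Gamma\circ B\leq\Gamma\circ\Sigma\circ B$. Lemma \ref{poin}, \eqref{rows} and the choice of $\delta$ and $j_0$ now give
\begin{align*}
E|Q(1_IR)|^2&\leq\tr\big(Q(\Gamma\circ\Sigma\circ B)\big)\leq K^2\sum_{i,l\in I}|Q_{il}|\,|\Gamma_{il}|\,|\Sigma_{il}|\\
&\leq K^2(mL^{-\alpha})^{1/2}\Big(\delta(L^\beta|I|)^{1/2}+(N_1|I|)^{1/2}\Big)\leq2J^{-6}(m|I|)^{1/2}.
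\end{align*}
Thus $|E\langle1_IR,D^{(\alpha,\beta)}\rangle|\leq2J^{-3}(m+|I|)$. The sum of these bounds over all groups is at most $Cn/J$.

Subtracting from \eqref{second} its version with tildes, we conclude that
$$
\Big|\sum_iE\big(G_i-\tilde G_i+a_iZ_i-\tilde a_i\tilde Z_i\big)D_i^{(\alpha_i,\beta_i)}\Big|\leq CJ^{-1/2}n .
$$
Since $\|D_i^{\alpha_i}\|_2^2\leq2/J$, we may replace $D_i^{(\alpha_i,\beta_i)}$ by $Z_i-\tilde Z_i$ here. Write
$$
a_iZ_i-\tilde a_i\tilde Z_i=a_i(Z_i-\tilde Z_i)+(a_i-\tilde a_i)\tilde Z_i .
$$
By \eqref{g}, $|G_i-\tilde G_i|+|a_i-\tilde a_i|\leq C|S_i-\tilde S_i|$. As $EZ_i^4\leq3$, H\"older's inequality and \eqref{top} yield $\sum_iEa_i(Z_i-\tilde Z_i)^2=o(1)\,n$. Now $a_i\geq c(b)$ when $|S_i|\leq b$, so the truncation used in Step 3 gives
\begin{equation}\label{mid}
\sum_iE(Z_i-\tilde Z_i)^2=o(1)\,n .
\end{equation}

\emph{Step 5: conclusion.}
Set $\alpha_i:=\infty$ for inactive $i$. Let $X_i^{(2)}:=V_i^{<\min(\alpha_i,j_0)}$ and $X^{(1)}:=X-X^{(2)}$. Up to a term of variance at most $v$, $X_i^{(1)}$ equals $S_i+Z_i$ if $i$ is active, and $W_i$ if it is not. By \eqref{top} and \eqref{mid},
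$$
\sum_{i=1}^n\err(X_i^{(1)})\leq(3v+o(1))\,n .
$$
On the other hand, $X^{(2)}=\sum_{j<j_0}\chi_jV^j$ with deterministic diagonal projections $\chi_j$, so
$$
(E|TX^{(2)}|^2)^{1/2}\leq\sum_{j<j_0}L^{(j+1)/2}\|T\|_F\leq2L^{j_0/2}\|T\|_F .
$$
Hence $E|T(X-\widehat X)|^2\leq(6v+o(1))\,n+8L^{j_0}\|T\|_F^2$. Fix $J$ so that the $o(1)$ term is at most $\varepsilon/2$, and take $A:=8L^{j_0}$.
\end{proof}

We can now return to Question \ref{q1}.

\begin{corollary}\label{frame}
For all $\varepsilon>0$ and $\rho<1$ there is $A_0=A_0(\varepsilon,\rho)$ with the following property. Let $a_1,\dots,a_n$ be any unit vectors in $\R^k$ with $\langle a_i,a_j\rangle\leq\rho$ for $i\neq j$ and $n\geq A_0k$. Let $x$ be standard Gaussian in $\R^k$, and let $\widehat x$ be its conditional mean given the signs of the $\langle a_i,x\rangle$. Then
$$
\frac1n\sum_{i=1}^nE\langle a_i,x-\widehat x\rangle^2\leq\varepsilon .
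$$
If also $\sum_ia_ia_i^{\top}\geq c\,(n/k)\,\Id$ with $c>0$, then $E|x-\widehat x|^2\leq(\varepsilon/c)\,E|x|^2$.
\end{corollary}
\begin{proof}
The vector $X:=(\langle a_i,x\rangle)_i$ lies in a fixed subspace of dimension at most $k$. Apply Theorem \ref{main}, with $\varepsilon/2$, to the projection $T$ on that subspace, and take $A_0:=2A/\varepsilon$.
\end{proof}

\begin{remark}{\rm Averaging over $x$ cannot be avoided at this level of generality. Directions in $\{\pm k^{-1/2}\}^k$ never distinguish $(1,0,0,\dots)$ from $(1,1/2,0,\dots)$, compare \cite{alpv}.}
\end{remark}

For discrete observations we get a necessary and sufficient condition.

\begin{corollary}\label{iff}
Consider a sequence of models with $n\to\infty$ satisfying Assumptions \ref{quant} and \ref{sep} with fixed $q,M,N,\rho$. Suppose that the Shannon entropies of the $Y_i$ are bounded by a constant $h$. Then $n^{-1}E|X-\widehat X|^2\to0$ if and only if, for every $c>0$, the covariance matrix of $X$ has $o(n)$ eigenvalues above $c$.
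\end{corollary}
\begin{proof}
Let $T$ be the projection on the eigenvectors with eigenvalue above $c$, and $m$ its rank. Theorem \ref{main} gives $E|X-\widehat X|^2\leq(\varepsilon+c)n+Am$, which proves sufficiency. Conversely, the mutual information between $Y$ and the $m$ standardized principal components in the range of $T$ is at most $hn$. The Gaussian rate--distortion bound gives $E|X-\widehat X|^2\geq c\,m\,e^{-2hn/m}$ for $m\geq1$, which proves necessity.
\end{proof}

The constant $A$ obtained above is very large. For weakly correlated measurements a variant of the argument gives a polynomial bound. We have not tried to optimize the exponent.

\begin{theorem}\label{poly}
Let Assumption \ref{quant} hold, let $X$ be centred with covariance $\Sigma$, and let $0<\delta<1$. Suppose that each row of $\Sigma$ has at most $N$ entries of modulus above $\delta$. Then, with $C$ depending only on $q$,
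$$
E|T(X-\widehat X)|^2\leq C\delta^{1/10}n+2N\delta^{-2}\|T\|_F^2\qquad\mbox{whenever }\|T\|\leq1 .
$$
\end{theorem}
\begin{proof}
Put $A:=N/\delta^2$, $c:=EX_1q(X_1)>0$ and $D:=X-\tilde X$. Let $e$ run over an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_e$. For $a>0$ let $P_a$ be the projection on the $e$ with $\lambda_e>a$, and set
\begin{gather*}
Q_a:=P_{a/2}-P_a,\qquad\Gamma_a:=\Sigma(\Id-P_a),\qquad w_i(a):=(\Gamma_a)_{ii},\\
S^a:=P_aX,\qquad G_i^a:=g_{w_i(a)}(S_i^a),\qquad R^a:=Y-G^a-c(X-S^a).
\end{gather*}
We first show that
\begin{equation}\label{claim}
\mathcal E:=\sum_{\lambda_e>A/2}\lambda_e^{1/2}\int_A^{2\lambda_e}\|\langle R^a,e\rangle\|_2\,\frac{da}a\leq C\delta^{1/5}n .
\end{equation}
For a function $f$, let $f^{[a]}$ be the vector with coordinates $f(X_i)-E[f(X_i)|S^a]$. Then $R^a=\xi+r^{[a]}$ with $r(x):=q(x)-cx$. The noise contributes at most $\sum_{\lambda_e>A/2}\lambda_e^{1/2}\ln(2\lambda_e/A)\leq CnA^{-1/2}\leq C\delta n$. For the other term substitute $a=2s\lambda_e$. By the Cauchy--Schwarz inequality and $\int_0^1\min(s,\delta)^{1/4}\,ds/s\leq C\delta^{1/5}$, it suffices to prove
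\begin{equation}\label{claim2}
\sum_{\lambda_e>A/2}\|\langle r^{[2s\lambda_e]},e\rangle\|_2^2\leq C\theta^{1/2}n,\qquad\theta:=\min(s,\delta),\quad0<s\leq1 .
\end{equation}

Let $c_m$ be the coefficients of $q$ in the orthonormal Hermite basis. If $\gamma_1,\gamma_2$ are standard and jointly Gaussian with correlation $\exp(-\theta)$, any given number lies between them with probability at most $C\theta^{1/2}$. Therefore
$$
\sum_mc_m^2(1-\exp(-m\theta))=\tfrac12E(q(\gamma_1)-q(\gamma_2))^2\leq C\theta^{1/2}.
$$
Write $r=c_0+f+f_1$, where $f$ collects the Hermite terms of degree $2\leq m\leq1/\theta$. Then $Ef_1(X_i)^2\leq C\theta^{1/2}$. Since $\|\langle f_1^{[a]},e\rangle\|_2\leq\|\sum_ie_if_1(X_i)\|_2$ for every $a$, the contribution of $f_1$ obeys \eqref{claim2}.

For $f$, the matrix $B:=B^{(1)}$ of Lemma \ref{poin} has entries $\sum_{2\leq m\leq1/\theta}mc_m^2\Sigma_{il}^{m-1}$, so $|B_{il}|\leq C\theta^{-1/2}|\Sigma_{il}|$. The contribution of $f$ is at most $\sum_{\lambda_e>A/2}\langle(\Gamma_{2s\lambda_e}\circ B)e,e\rangle$. By \eqref{schur} this is at most $C\theta^{-1/2}sn$. With $b$ running over $A,2A,4A,\dots$, it is also at most
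$$
\sum_b\tr\big(Q_b(\Gamma_{2b}\circ B)\big)\leq C\theta^{-1/2}\sum_b\|Q_b\|_F\big(\delta\|\Gamma_{2b}\|_F+(Nn)^{1/2}\big)\leq C\theta^{-1/2}\delta n .
$$
In the last step we used $\sum_bb\|Q_b\|_F^2\leq2n$, $\sum_b\|\Gamma_{2b}\|_F^2/b\leq4n$ and $\sum_bN/b=2\delta^2$. This proves \eqref{claim2}, hence \eqref{claim}.

Now consider the identity
\begin{equation}\label{ident}
(G^a-\tilde G^a)+c(\Id-P_a)D+(R^a-\tilde R^a)=0 .
\end{equation}
Pairing it with $P_aD$ shows that $\Phi(a):=E\langle G^a-\tilde G^a,S^a-\tilde S^a\rangle\geq0$ satisfies $\int_A^\infty\Phi(a)\,da/a\leq3\mathcal E$. If $w_i(a)=0$ then $(Q_aD)_i=0$. For the other $i$, by \eqref{g},
\begin{align*}
(G_i^a-\tilde G_i^a)^2&\leq w_i(a)^{-1/2}(G_i^a-\tilde G_i^a)(S_i^a-\tilde S_i^a),\\
E(Q_aD)_i^2&\leq2(w_i(a)-w_i(a/2))\leq4w_i(a)^{1/2}u_i(a),
\end{align*}
where $u_i(a):=w_i(a)^{1/2}-w_i(a/2)^{1/2}$. So $|E\langle G^a-\tilde G^a,Q_aD\rangle|\leq2(\Phi(a)\sum_iu_i(a))^{1/2}$. Note that $\int_0^\infty u_i(a)\,da/a\leq\ln2$. Pairing \eqref{ident} with $Q_aD$ and integrating, we get
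$$
c\ln2\;E|P_AD|^2\leq c\int_A^\infty E|Q_aD|^2\,\frac{da}a\leq C(\mathcal En)^{1/2}+3\mathcal E\leq C\delta^{1/10}n .
$$
Finally, $E|T(X-\widehat X)|^2\leq E|P_AD|^2+2E|T(\Id-P_A)X|^2$, and the last term is at most $2A\|T\|_F^2$.
\end{proof}

\section{Quantized stationary processes}\label{stat}

We turn to Question \ref{q2}, which asks for exact recovery. Theorem \ref{main} does not apply directly, because the correlations of an ergodic Gaussian sequence may come arbitrarily close to $1$ at large lags. We shall see that this never happens for the part of the process which the observations leave undetermined.

Let $X_t$, $t\in\Z^d$, be a stationary Gaussian field, normalized to have mean $0$ and variance $1$. Its spectral measure $\sigma$ lives on the torus $\mathbb T^d$, identified with $[-\pi,\pi)^d$. The Lebesgue decomposition of $\sigma$ splits $X$ into independent stationary components, $X=X^{\mathrm s}+X^{\mathrm a}$, with singular and absolutely continuous spectral measures. From now on $H$ is the closed linear span of the $X_t$.

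The observations are $Y_t:=\Psi(X_t,\eta_t)$, where the $\eta_t$ are i.i.d.\ and independent of $X$, and $\Psi$ is measurable with values in $[0,1]$. We require that $q(x):=E\Psi(x,\eta_0)$ be nondecreasing and not constant. The basic case is the noiseless one, $Y_t=q(X_t)$. Let $\mathcal Y$ be the completed $\sigma$-algebra generated by all the $Y_t$.

\begin{assumption}\label{flat}
The measure $\sigma$ is not concentrated on a countable union of affine hyperplanes.
\end{assumption}

For $d=1$ this just says that $\sigma$ is not purely atomic. It holds for every ergodic sequence, since ergodicity is equivalent to the absence of atoms.

\begin{theorem}\label{main2}
Under Assumption \ref{flat}, the field $X^{\mathrm s}$ is $\mathcal Y$-measurable. Suppose in addition that $Y_0$ is discrete with finite entropy. Then the $\mathcal Y$-measurable elements of $H$ are exactly those in the closed linear span of $X^{\mathrm s}$. In particular, $X$ is almost surely a function of $Y$ if and only if $\sigma$ is singular.
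\end{theorem}

\begin{remark}{\rm Assumption \ref{flat} cannot be omitted. The signs of a random sinusoid do not reveal its amplitude. The field $X_{(s,t)}:=\gamma_s$, with i.i.d.\ $\gamma_s$, is ergodic and has singular spectrum, yet it is not determined by its signs.

In the language of ergodic theory, Theorem \ref{main2} says that $\{X_0<u\},\{X_0\geq u\}$ is a generating partition for every ergodic Gaussian sequence of zero entropy and every $u\in\R$.}
\end{remark}

Let $H_0$ be the space of $\mathcal Y$-measurable elements of $H$. It is closed and invariant under all shifts. Let $W_t$ be the projection of $X_t$ on $H_0$ and put $V_t:=X_t-W_t$. Then $W$ and $V$ are independent stationary Gaussian fields. The spectral isometry sends $X_t$ to $e_t(\lambda):=\exp(i\langle t,\lambda\rangle)\in L^2(\sigma)$. By Wiener's description of shift-invariant subspaces, there is a symmetric Borel set $\Delta$ such that an element of $H$ lies in $H_0$ exactly when its image vanishes on $\Delta$. The spectral measure of $V$ is the restriction of $\sigma$ to $\Delta$.

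The next proof uses weak limits of shifts, a familiar tool of spectral ergodic theory.

\begin{lemma}\label{mix}
Under Assumption \ref{flat}, $EV_0V_t\to0$ as $|t|\to\infty$.
\end{lemma}
\begin{proof}
We may assume $\sigma(\Delta)>0$. Let $\mathcal K$ be the weak closure of $\{e_t\}$ in $L^2(\sigma)$. It is compact and metrizable, and its elements satisfy $|m|\leq1$. We claim that each $m\in\mathcal K$ either has modulus one $\sigma$-a.e.\ or vanishes $\sigma$-a.e.\ on $\Delta$.

It is enough to consider $m=\lim e_{t_j}$ with distinct $t_j$. Then $X_{t_j}$ converges weakly to the element $\zeta\in H$ corresponding to $m$. Put $w:=1-E\zeta^2$. If $w=0$ then $|m|=1$. Let $w>0$. For $\psi\in H$ the Cameron--Martin formula gives
$$
E\big[q(X_{t_j})\exp(\psi-\tfrac12E\psi^2)\big]=g_1(EX_{t_j}\psi)\to g_1(E\zeta\psi)=E\big[g_w(\zeta)\exp(\psi-\tfrac12E\psi^2)\big].
$$
These exponentials span the square-integrable functions of $X$, so $q(X_{t_j})\to g_w(\zeta)$ weakly in $L^2(P)$. The bounded orthogonal sequence $Y_{t_j}-q(X_{t_j})$ tends weakly to $0$. Hence $g_w(\zeta)$ is $\mathcal Y$-measurable. As $g_w$ is strictly increasing, $\zeta\in H_0$, and the claim follows.

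Thus $\mathcal G:=\{m\in\mathcal K:|m|=1\}$ equals $\{m\in\mathcal K:m1_\Delta\neq0\}$. This set is open in $\mathcal K$, hence locally compact. The weak and norm topologies agree on $\mathcal G$. So $\mathcal G$ is a second countable locally compact abelian group under multiplication, in which the $e_t$ are dense.

The dual of $t\mapsto e_t$ is a continuous injective homomorphism $\iota:\widehat{\mathcal G}\to\mathbb T^d$. Bochner's theorem, applied to $m\mapsto\int m\,d\sigma$ on $\mathcal G$, shows that $\sigma$ is the image under $\iota$ of a measure on $\widehat{\mathcal G}$. A locally compact group with a continuous injective homomorphism into a Lie group is itself a Lie group (Cartan's theorem). Being second countable, $\widehat{\mathcal G}$ has countably many components. If its dimension were below $d$, its image would consist of countably many translates of a proper linear subspace, taken modulo $2\pi$. This is excluded by Assumption \ref{flat}.

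So the dimension is $d$ and $\iota$ is an isomorphism. By duality, $t\mapsto e_t$ is an isomorphism of the discrete group $\Z^d$ onto $\mathcal G$. Consequently no weak limit point of $e_t$, $|t|\to\infty$, belongs to $\mathcal G$. All these limit points vanish on $\Delta$, and $EV_0V_t=\int_\Delta e_t\,d\sigma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Let $\nu$ be the spectral measure of the stationary field $Z_t:=X_t-E[X_t|\mathcal Y]$. We show that $\nu$ is absolutely continuous. We may assume $v:=EV_0^2>0$, since otherwise $Z=0$.

Let $p=\sum_sp_se_s$ be a trigonometric polynomial with real coefficients and $|p|\leq1$. For a cube $\Lambda\subset\Z^d$ with $n$ points let $T:=(p_{u-t})_{t,u\in\Lambda}$. Then $\|T\|\leq1$ and $\|T\|_F^2\leq n\sum_sp_s^2$, and $n^{-1}E|TZ_\Lambda|^2\to\int|p|^2d\nu$ as the cube grows.

Fix $\varepsilon,b>0$. Let $I:=\{t\in\Lambda:|W_t|\leq b\}$, and let $T_I$ consist of the corresponding columns of $T$. Conditionally on the whole field $W$, the vector $X_I/\sqrt v$ is Gaussian with unit variances. It satisfies Assumption \ref{sep} with $M=b/\sqrt v$, $\rho=1/2$ and $N=\#\{t:EV_0V_t>v/2\}$, which is finite by Lemma \ref{mix}. Assumption \ref{quant} holds with $q(\sqrt v\,\cdot)$. Since $W$ and $Y_I$ are $\mathcal Y$-measurable, Theorem \ref{main} yields
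$$
E|T_IZ_I|^2\leq E\big|T_I(X_I-E[X_I|W,Y_I])\big|^2\leq\varepsilon n+A\|T\|_F^2,
$$
with $A$ independent of $p$ and $\Lambda$. Adding the remaining columns and letting the cube grow, we obtain
$$
\int|p|^2d\nu\leq2\varepsilon+2A\sum_sp_s^2+2E\big[Z_0^21_{\{|W_0|>b\}}\big].
$$
Given a symmetric compact set of Lebesgue measure zero, we can take $p$ arbitrarily close to $1$ on it, with $\sum_sp_s^2$ arbitrarily small. Then let $\varepsilon\to0$ and $b\to\infty$. We find that $\nu$ vanishes on the set, so $\nu$ is absolutely continuous.

The operator $E[\,\cdot\,|\mathcal Y]$ commutes with the shifts, hence with their spectral projections. Apply to $Z_0$ the projection for a Lebesgue null set carrying the singular part of $\sigma$. The result is $X_0^{\mathrm s}-E[X_0^{\mathrm s}|\mathcal Y]=0$, which proves the first assertion.

If $H_0$ were larger than the closed span of $X^{\mathrm s}$, it would contain a nonzero element with absolutely continuous spectral measure. The shifts of this element form a Gaussian field which is a factor of $Y$. By \cite{dlr}, the dynamical system of a stationary Gaussian field on $\Z^d$ has entropy zero if its spectral measure is singular, and infinite entropy otherwise. But a factor of $Y$ has entropy at most that of $Y_0$. This contradiction completes the proof.
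\end{proof}

\begin{remark}{\rm Let $d=1$. Suppose that $EX_0X_t=O(|t|^{-\kappa})$ for some $\kappa>0$ and that the support of $\sigma$ has upper box dimension below $1$. Then $X_1,\dots,X_n$ are recovered from $Y_1,\dots,Y_n$ with mean square error $O(n^{-c})$ per coordinate, for some $c>0$. Indeed, let $T$ project on the discrete Fourier vectors with frequency within $n^{-1/2}$ of the support. Its rank is $O(n^{1-c'})$ for some $c'>0$, and the usual bound on the Dirichlet kernel gives $E|(\Id-T)X|^2=O(n^{1/2})$. Apply Theorem \ref{poly} with $\delta$ a small negative power of $n$ and $N=O(\delta^{-1/\kappa})$.}
\end{remark}

Finally, recovery needs neither the recent observations nor any knowledge of the model.

\begin{corollary}\label{past}
Let $d=1$.
\begin{enumerate}
\item[(i)] If $X$ is ergodic and $Y_0$ is discrete with finite entropy, then the remote past $\bigcap_n\sigma(Y_t:t\leq-n)$ coincides, up to null sets, with the $\sigma$-algebra generated by $X^{\mathrm s}$.
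\item[(ii)] There is a single Borel function $\Theta:\Z^{\mathbb N}\to\R$ such that
$$
X_0=\Theta(\lfloor X_{-1}\rfloor,\lfloor X_{-2}\rfloor,\dots)\quad\mbox{almost surely}
$$
for every ergodic stationary Gaussian sequence with singular spectral measure, whatever its mean and its positive variance.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) We use standard facts about the Pinsker algebra, the largest factor of zero entropy, see \cite{rokhlin} and Chapter 18 of \cite{glasner}. The pair $(X^{\mathrm a},\eta)$ is a factor of an i.i.d.\ sequence, so its Pinsker algebra is trivial, while $X^{\mathrm s}$ has zero entropy. The Pinsker algebra of a product is the product of the Pinsker algebras, so that of $(X,\eta)$ is generated by $X^{\mathrm s}$. By Theorem \ref{main2} it is contained in $\mathcal Y$, and is therefore the Pinsker algebra of $Y$. When $Y_0$ has finite entropy, the latter is the remote past of $Y$.

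(ii) By the ergodic theorem, limiting frequencies along the observed sequence give $P(X_0<0)$, $P(X_0<1)$ and $P(X_0<0,X_t<0)$ for all $t$. The first two numbers determine the mean and the variance, which is the Gaussian case of the identifiability theorem of \cite{r}. The third is continuous and strictly increasing in the correlation of $X_0$ and $X_t$. So the law of $X$ is almost surely a fixed Borel function of the data. Under this law compute $E[X_0|\lfloor X_{-1}\rfloor,\dots,\lfloor X_{-n}\rfloor]$, a ratio of two Gaussian integrals. Let $\Theta$ be the limit as $n\to\infty$, and $0$ wherever the construction is undefined. By martingale convergence and (i), the limit equals $X_0$ almost surely.
\end{proof}

\end{document}
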